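\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\vt}{\bm{\vartheta}}
\newcommand{\vh}{\widehat{\bm{\vartheta}}}
\newcommand{\vw}{\widetilde{\bm{\vartheta}}}
\newcommand{\Gm}{\bm{\Gamma}}

\begin{document}
\title{\bf A short proof of asymptotic normality for the functional varying index coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Running title}: A short proof for penalized QIF estimators

\begin{abstract}
The functional varying index coefficient model describes how a mixture of exposures modifies a genetic effect on a longitudinal trait. Zhang, Liu, Wang and Cui (2022) fit it by minimizing a penalized quadratic inference function, and their main result is that the estimator is consistent and asymptotically normal. We give a short proof of this result under the same conditions and for the same range of smoothing parameters. The key observation is that, away from the estimator, the sample second moments need only a lower bound. Since they are averages of squares, the scalar strong law supplies that bound. Consistency follows in a few lines, and a single inequality then gives both the rate of convergence and the limiting distribution. The proof uses no uniform law of large numbers, no derivative of the objective or the weight matrix, and no preliminary root-$N$ bound.
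\end{abstract}

\section{Introduction}
The effect of a gene on a disease trait may depend on several environmental exposures at once. Varying index coefficient models express this dependence through an unknown function of a linear combination of the exposures (Ma and Song, 2015; Liu et al., 2016). For repeated measurements, Zhang et al. (2022) introduced the functional varying index coefficient model (FVICM),
\begin{equation}\label{model}
Y_{ij}=m_0(\bm\beta_0^T\mathbf X_{ij})+m_1(\bm\beta_1^T\mathbf X_{ij})G_i+\varepsilon_{ij},
\qquad i=1,\dots,N,\quad j=1,\dots,n_i .
\end{equation}
Here $Y_{ij}$ is the trait, $\mathbf X_{ij}\in\mathbb R^p$ holds the exposures and $G_i$ is the genotype. The errors are centered and may be correlated within a subject. The functions $m_0,m_1$ are unknown, and each loading $\bm\beta_l$ is a unit vector with positive first entry.

Their estimator minimizes a penalized version of the quadratic inference function (QIF) of Qu et al. (2000), an approach taken earlier by Qu and Li (2006) for varying coefficient models and by Bai et al. (2009) for single index models. They derive consistency from a uniform law of large numbers, and normality from a Taylor expansion of the gradient of the QIF. The weight matrix depends on the parameter, so a complete version of that expansion must control two derivatives of both the scores and the inverse of their second moment matrix. Pilla and Loader (2005) carry out this calculation for the unpenalized QIF.

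The QIF is also the continuously updated objective of Hansen et al. (1996), and the shortest earlier treatment of such objectives that we know is that of Pakes and Pollard (1989, Section 3). They do not differentiate the objective. They prove consistency, then a root-$N$ rate, and then compare the estimator with the minimizer of a linearized problem. Two further lemmas admit a weight that depends on the parameter, provided it is controlled uniformly, both over the parameter space and near the true value.

Our aim is to prove the result of Zhang et al. (2022) with fewer steps than either route. We keep the comparison point and the orthogonal decomposition of Pakes and Pollard (1989). We replace all uniform control of the scores and the weight by a one-sided strong law, which goes back to the argument of Wald (1949) and is one half of the epigraphical strong law (see Hess, 1996). We apply it to squares of affine functions of the score, the functions that appear in the dual form of the objective (Newey and Smith, 2004). These ingredients are known. Our contribution is to show that this one-sided bound suffices for both consistency and normality, and that the rate and the penalty can be absorbed into the comparison.

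Section \ref{estimation} defines the estimator, Section \ref{theory} states the results, and Section \ref{discussion} compares the proof with earlier ones. The conditions and the complete proofs are in the Appendix.

\section{Penalized quadratic inference function for the FVICM}\label{estimation}
Fix a degree $q$ and knots $\kappa_1,\dots,\kappa_K$, and put
$\mathbf B(u)=(1,u,\dots,u^q,(u-\kappa_1)_+^q,\dots,(u-\kappa_K)_+^q)^T$.
Replacing $m_l$ in (\ref{model}) by $\mathbf B^T\bm\gamma_l$ gives the mean vector $\bm\mu_i(\bt)$ with entries
\[
\mu_{ij}(\bt)=\mathbf B(\bm\beta_0^T\mathbf X_{ij})^T\bm\gamma_0+\mathbf B(\bm\beta_1^T\mathbf X_{ij})^T\bm\gamma_1G_i,
\qquad \bt=(\bm\beta_0^T,\bm\beta_1^T,\bm\gamma_0^T,\bm\gamma_1^T)^T .
\]
Let $\dot{\bm\mu}_i$ be its Jacobian, $\mathbf A_i$ the diagonal matrix of marginal variances, and $\mathbf M_1,\dots,\mathbf M_h$ the basis matrices for the inverse working correlation. The score $g_i(\bt)\in\mathbb R^r$ of subject $i$ stacks the vectors
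\[
\dot{\bm\mu}_i^T\mathbf A_i^{-1/2}\mathbf M_s\mathbf A_i^{-1/2}(\mathbf Y_i-\bm\mu_i),\qquad s=1,\dots,h .
\]
The QIF is
\[
Q_N=N\bar g_N^T\bar C_N^{-1}\bar g_N,\qquad
\bar g_N=\frac1N\sum_{i=1}^Ng_i,\qquad
\bar C_N=\frac1N\sum_{i=1}^Ng_ig_i^T ,
\]
with the Moore--Penrose inverse wherever $\bar C_N$ is singular. Since $\bar g_N$ lies in the range of $\bar C_N$, completing the square gives the dual form
\begin{equation}\label{dual}
N^{-1}Q_N=\sup_{a\in\mathbb R^r}\{2a^T\bar g_N-a^T\bar C_Na\}.
\end{equation}
For a smoothing parameter $\lambda_N\ge0$, the estimator $\widehat\bt$ minimizes
\begin{equation}\label{target}
N^{-1}Q_N(\bt)+\lambda_NP(\bt),
\end{equation}
where $P(\bt)=\bt^T\mathbf D\bt$ is the sum of squares of the $2K$ spline coefficients attached to the knots.

\section{Asymptotic properties}\label{theory}
As in Yu and Ruppert (2002), the constraints on the loadings are removed by writing $\beta_{l1}=(1-\|\bm\beta_{l,-1}\|^2)^{1/2}$, where $\bm\beta_{l,-1}=(\beta_{l2},\dots,\beta_{lp})^T$ has norm less than one. The free parameter
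\[
\vt=(\bm\beta_{0,-1}^T,\bm\beta_{1,-1}^T,\bm\gamma_0^T,\bm\gamma_1^T)^T,
\]
called $\bt^*$ by Zhang et al. (2022), ranges over a set $\Omega$. We regard $g_i$, $Q_N$ and $P$ as functions on $\Omega$, and write $\vh$ for the minimizer of (\ref{target}). The target $\vt_0$, corresponding to $\bt_0$, is the value at which the scores have mean zero. The map $\vt\mapsto\bt$ is smooth, and its Jacobian at $\vt_0$ is
\[
\mathbf J=\mathrm{diag}(\mathbf J_0,\mathbf J_1,\mathbf I_{2(q+K+1)}),\qquad
\mathbf J_l=\begin{pmatrix}-\bm\beta_{l,-1}^T/\beta_{l1}\\ \mathbf I_{p-1}\end{pmatrix}.
\]

The following are Theorems 1 and 2 of Zhang et al. (2022). The Appendix lists their conditions, makes explicit the conventions used in their proofs, and defines $\mathbf G_0$ and $\mathbf C_0$.

\begin{theorem}\label{thm1}
Under (A1)--(A6), the objective (\ref{target}) attains its minimum. If $\lambda_N=o(1)$, then $\widehat\bt\to\bt_0$ almost surely, and hence in probability.
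\end{theorem}

\begin{theorem}\label{thm2}
Under (A1)--(A6), if $\lambda_N=o(N^{-1/2})$, then
\[
\sqrt N(\widehat\bt-\bt_0)\xrightarrow{d}
N\big(\mathbf 0,\ \mathbf J(\mathbf G_0^T\mathbf C_0^{-1}\mathbf G_0)^{-1}\mathbf J^T\big).
\]
\end{theorem}

\section{Discussion}\label{discussion}
A proof of these theorems along the lines of Pakes and Pollard (1989) has five stages: a uniform law for $\bar g_N$, a bound on $\bar C_N$ over all of $\Omega$, uniform convergence of $\bar C_N$ on shrinking neighborhoods of $\vt_0$, a root-$N$ rate, and the final comparison. Here the first three stages are replaced by Lemma \ref{fatou}, whose proof is one paragraph. A lower bound is enough because we only need the QIF to be \emph{small} at the comparison point, and a larger $\bar C_N$ makes it smaller. The last two stages and the penalty are handled together by inequality (\ref{key}). Unlike a Taylor expansion of the gradient, the argument uses only the one derivative of the score that (A6) provides.

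The omitted uniform statements about $\bar C_N$ are not concealed in the lemma, since they can fail for scores to which our proof applies. Take $\Omega=[-1,1]$, no penalty, and $g_i(\vartheta)=\xi_i+\vartheta\eta_i$, where the pairs $(\xi_i,\eta_i)$ are i.i.d., $\xi_i\sim N(0,1)$, $E\eta_i=1$, $E|\eta_i|^{3/2}<\infty$ and $E\eta_i^2=\infty$. Almost surely $\widehat\vartheta=-\bar\xi_N/\bar\eta_N$ for large $N$. The law of the iterated logarithm gives $\widehat\vartheta^2=O(N^{-1}\log\log N)$, and $\sum\eta_i^2\le(\sum|\eta_i|^{3/2})^{4/3}=O(N^{4/3})$. Hence $\bar C_N(\widehat\vartheta)\to1$ almost surely, which is (A5), and the other conditions on the score are immediate. Yet $\bar C_N(\vartheta)\to\infty$ for every fixed $\vartheta\ne0$.

The scope of the theorems is that of Zhang et al. (2022). The knots are fixed and $\bt_0$ is defined by the moment condition, so no claim is made about spline approximation error.

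\section*{Appendix: Proofs}
Write $g$ for the score of a generic subject. In our notation, the conditions of Zhang et al. (2022) are as follows.
\begin{description}
\item[(A1)] The cluster sizes $n_i$ are bounded.
\item[(A2)] $\Omega$ is compact and contains $\vt_0$ in its interior.
\item[(A3)] $\vt_0$ is the only zero of $E[g(\vt)]$ in $\Omega$.
\item[(A4)] The map $\vt\mapsto E[g(\vt)]$ is continuous.
\item[(A5)] $\bar C_N(\vh)\to\mathbf C_0$ almost surely, with $\mathbf C_0$ nonrandom and invertible.
\item[(A6)] $\bar g_N$ has a continuous Jacobian $\nabla\bar g_N$, and $\nabla\bar g_N(\vt_N)\xrightarrow{p}\mathbf G_0$ whenever $\vt_N\xrightarrow{p}\vt_0$.
\end{description}
We read these conditions as they are used in that paper. Subjects are i.i.d., as in its appeals to the strong law and the central limit theorem. The matrix $\mathbf C_0$ is the score variance $\mathrm{var}\{g(\vt_0)\}$, as in its central limit step. The implication in (A6) applies to any consistent sequence, as in its use at the true value and at an intermediate point. In Theorem \ref{thm2}, $\mathbf G_0$ has full column rank, since otherwise the stated covariance is undefined. We use (A5) only at the estimator itself, and we do not need (A4).

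By (\ref{dual}), replacing every $g_i$ by $\mathbf C_0^{-1/2}g_i$ leaves $Q_N$ unchanged. We make this replacement throughout. The limit in (A5) and the variance of $g(\vt_0)$ become $\mathbf I$, and the limit in (A6) becomes $\Gm=\mathbf C_0^{-1/2}\mathbf G_0$.

\begin{lemma}\label{fatou}
Let $f,f_1,f_2,\dots$ be i.i.d. nonnegative continuous random functions on a subset $S$ of a Euclidean space, and let $F(s)=E[f(s)]\in[0,\infty]$. With probability one,
\[
\liminf_{j\to\infty}\frac1{N_j}\sum_{i=1}^{N_j}f_i(s_j)\ge F(s)
\]
simultaneously for all sequences $N_j\to\infty$ and $s_j\to s$ in $S$.
\end{lemma}

\noindent\textit{Proof:}
Consider the countably many nonempty sets $U$ obtained by intersecting $S$ with an open ball of rational center and radius. Each $\inf_Uf_i$ is nonnegative, and is measurable by continuity. By the strong law, with probability one $N^{-1}\sum_{i\le N}\inf_Uf_i\to E[\inf_Uf]$ for every such $U$. If $s\in U$, then $s_j\in U$ eventually, so the lower limit in question is at least $E[\inf_Uf]$. Let $U$ decrease to $\{s\}$, with diameter tending to zero, and apply monotone convergence. \hfill$\square$

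\medskip
We use the lemma on $S=\Omega\times\mathbb R^r\times\mathbb R$ with $f_i(\vt,a,b)=\{b+a^Tg_i(\vt)\}^2$, which is continuous by (A6). Its sample mean is
\begin{equation}\label{square}
b^2+2b\,a^T\bar g_N(\vt)+a^T\bar C_N(\vt)a .
\end{equation}
Theorem \ref{thm1} uses $b=1$, and Theorem \ref{thm2} uses $b=0$.

\bigskip
\noindent\textit{Proof of Theorem \ref{thm1}:}
By (\ref{dual}) with $a$ rational, the objective is a countable supremum of functions that are continuous in $\vt$ and measurable in the data. It is therefore lower semicontinuous and attains its minimum on the compact set $\Omega$. Such a supremum admits a measurable choice of minimizer (Rockafellar and Wets, 1998, Theorem 14.37), and $\vh$ denotes such a choice.

Fix an outcome for which (A5), the conclusion of Lemma \ref{fatou}, and the strong laws $\bar g_N(\vt_0)\to\mathbf0$ and $\bar C_N(\vt_0)\to\mathbf I$ all hold. By minimality,
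\[
0\le N^{-1}Q_N(\vh)\le N^{-1}Q_N(\vt_0)+\lambda_NP(\vt_0)\longrightarrow0,
\]
so (A5) gives $\bar g_N(\vh)\to\mathbf0$. Let $\vt_1\in\Omega$ be any limit point of the sequence $\vh$. For fixed $a$, expression (\ref{square}) at $(\vh,a,1)$ tends to $1+\|a\|^2$. The lemma therefore gives
\[
E\big[\{1+a^Tg(\vt_1)\}^2\big]\le1+\|a\|^2\qquad\text{for every }a\in\mathbb R^r,
\]
where $\vt_1$ is held fixed in the expectation. In particular $g(\vt_1)$ has a finite mean $m$. Taking $a=m$ yields $1+2\|m\|^2\le1+\|m\|^2$. Thus $m=\mathbf0$, and $\vt_1=\vt_0$ by (A3). Since $\Omega$ is compact, $\vh\to\vt_0$, and so $\widehat\bt\to\bt_0$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm2}:}
Below, $o_p(X_N)$ denotes a term of norm at most $\epsilon_NX_N$, where $\epsilon_N\xrightarrow{p}0$. By the central limit theorem, $Z_N=\sqrt N\bar g_N(\vt_0)\xrightarrow{d}N(\mathbf0,\mathbf I)$. Define
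\[
t_N=-(\Gm^T\Gm)^{-1}\Gm^TZ_N,\quad
R_N=Z_N+\Gm t_N,\quad
\vw=\vt_0+\frac{t_N}{\sqrt N},\quad
\Delta_N=\sqrt N(\vh-\vw).
\]
Then $t_N$ and $R_N$ are $O_p(1)$, and $\Gm^TR_N=\mathbf0$. By the strong law and Theorem \ref{thm1}, both $\vw$ and $\vh$ tend to $\vt_0$ almost surely. By (A2), they eventually lie in a fixed ball about $\vt_0$ contained in $\Omega$, and we argue on the event that they do. We show that $\Delta_N\xrightarrow{p}\mathbf0$.

Let $\vt_N$ be either of these two points. The mean value inequality gives
\[
\|\bar g_N(\vt_N)-\bar g_N(\vt_0)-\Gm(\vt_N-\vt_0)\|
\le\|\vt_N-\vt_0\|\max_{\vt\in[\vt_0,\vt_N]}\|\nabla\bar g_N(\vt)-\Gm\| .
\]
The maximum is $o_p(1)$, by (A6) applied to the first point of the segment at which it is attained. Hence
\begin{equation}\label{linear}
\sqrt N\bar g_N(\vw)=R_N+o_p(1),\qquad
\sqrt N\bar g_N(\vh)=R_N+\Gm\Delta_N+o_p(1+\|\Delta_N\|).
\end{equation}

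The smallest eigenvalue of $\bar C_N(\vw)$ has lower limit at least one, almost surely. Indeed, take a subsequence along which this lower limit is approached and corresponding unit eigenvectors $a_N$ converge to some $a$. Lemma \ref{fatou} at the points $(\vw,a_N,0)$ bounds the limit from below by $E[\{a^Tg(\vt_0)\}^2]=1$. Combining (\ref{linear}) with this bound at $\vw$, and with (A5) and $\Gm^TR_N=\mathbf0$ at $\vh$, we obtain
\[
Q_N(\vw)\le\|R_N\|^2+o_p(1),\qquad
Q_N(\vh)=\|R_N\|^2+\|\Gm\Delta_N\|^2+o_p(1+\|\Delta_N\|^2).
\]

Let $L$ be a Lipschitz constant of the quadratic form $P$ on the bounded set $\Omega$. By minimality,
\[
Q_N(\vh)-Q_N(\vw)\le N\lambda_N\{P(\vw)-P(\vh)\}\le L\sqrt N\lambda_N\|\Delta_N\| .
\]
Since $\sqrt N\lambda_N\to0$, the last two displays give
\begin{equation}\label{key}
c\|\Delta_N\|^2\le\|\Gm\Delta_N\|^2\le\epsilon_N(1+\|\Delta_N\|^2),\qquad\epsilon_N\xrightarrow{p}0,
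\end{equation}
where $c>0$ is the smallest eigenvalue of $\Gm^T\Gm$. On the event $\epsilon_N\le c/2$, whose probability tends to one, this implies $\|\Delta_N\|^2\le2\epsilon_N/c$. Thus $\Delta_N\xrightarrow{p}\mathbf0$, and
\[
\sqrt N(\vh-\vt_0)=t_N+\Delta_N\xrightarrow{d}N\big(\mathbf0,(\Gm^T\Gm)^{-1}\big).
\]
Finally, $\Gm^T\Gm=\mathbf G_0^T\mathbf C_0^{-1}\mathbf G_0$, and the delta method for $\vt\mapsto\bt$ gives the stated limit. \hfill$\square$

\bigskip
\noindent\textit{Remark:}
The proofs also cover nonrandom cluster sizes, when subjects are independent, subjects of equal size are identically distributed, and each size has a positive limiting frequency. Let $E$ denote expectation under the limiting mixture. By (A1) there are finitely many sizes, so the strong laws and the central limit theorem used above follow by summing over them. Nothing else changes.

\end{document}
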